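# A Nearly Linear Time Approximation Scheme for Single-Load Truss Design on the Full Ground Structure of Arbitrary Nodes in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The design of a minimum-volume truss for one load case is studied. The $N$ nodes are prescribed and may be placed arbitrarily in $\mathbb R^d$, $d=2,3$. Every pair of nodes may be joined, so the dual problem has of order $N^2$ constraints. A deterministic primal–dual mirror descent method is proposed that finds a truss in exact equilibrium and a feasible dual solution with relative duality gap $\varepsilon$. It uses $N\varepsilon^{-d-2}\log^{O(1)}(\Delta/\varepsilon)$ operations of exact real arithmetic, where $\Delta$ bounds the ratio of the largest to the smallest distance between nodes. The bound involves neither the size of the solution nor any measure of how close the nodes are to lines or planes. The main tool is a preconditioner that does not rely on Korn's inequality.

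**Keywords:** mirror descent, primal–dual methods, huge-scale optimization, truss topology design, preconditioning.

## 1. INTRODUCTION

In [1], a primal–dual mirror descent method was developed for convex problems with a huge number of constraints. The motivating application, as in [2], was truss topology design. In its classical form [3, 4], the nodes are given and the lightest structure carrying a load is selected from the potential bars. When all pairs of nodes are allowed, one speaks of the full ground structure.

The methods of [1, 2] make an iteration cheap by exploiting sparsity. Their iteration bounds, however, contain the squared distance to the solution, which typically grows polynomially with $N$. A general interior-point method [5] takes about $N^{5/2}$ operations, and merely examining every bar takes $N^2$. The input consists of only $O(N)$ numbers. In this paper, we show that, in the plane and in space, the problem can be solved to any fixed relative accuracy in $N\log^{O(1)}\Delta$ operations, for every position of the nodes and supports.

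Such a result is known for geometric transportation [6–8], whose dual variables are Lipschitz functions. The dual variables of the truss problem are displacements of bounded strain. On a regular grid, Korn-type inequalities make these almost Lipschitz. On general node sets this is false: shells bend and thin rods twist at very small strain (see Example 1). We use two other observations. A displacement that is large in only one direction has an approximate scalar potential, and this potential allows it to be cut off smoothly. In space, the only other possibility is that the nodes locally form a rod, and a rod can be cut after logarithmically many nodes have been fixed.

Section 2 describes the method and derives the complexity bound from a theorem on preconditioning. Section 3 constructs the cut-off operators, and Section 4 uses them to build the preconditioner. Section 5 compares the result with earlier work and states its limitations.

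## 2. MIRROR DESCENT METHOD FOR THE FULL GROUND STRUCTURE

Let $d\in\{2,3\}$, and let $P$ be a set of $N$ nodes whose affine hull is $\mathbb R^d$. Distances between nodes lie in $[1,\Delta]$, where $\Delta\ge2$. Put $L=\log_2\Delta$, so that $\log N=O(L)$. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$. The symbol $\tilde O$ hides a fixed power of $L$ and of the logarithm of the inverse accuracy, when an accuracy is present. Operations are exact operations on real numbers, including square roots, exponentials, logarithms and integer parts.

A *field* is a map $u:P\to\mathbb R^d$. For $P'\subseteq P$, put
$$E_u(p,q)=\langle u(p)-u(q),p-q\rangle,\qquad \gamma_{pq}(u)=\frac{E_u(p,q)}{|p-q|^2},\qquad \|u\|_{P'}=\max_{p\ne q\in P'}|\gamma_{pq}(u)|,$$
and $\|u\|=\|u\|_P$. The number $\gamma_{pq}(u)$ is the strain of the bar $pq$. On an affinely spanning set, the fields of zero strain are the infinitesimal rigid motions.

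Let $S\subseteq P$ be any set of supports. Denote by $U$ the space of fields vanishing on $S$, and by $U_0$ the space of rigid motions in $U$. A *load* is a functional $f(u)=\sum_p\langle f_p,u(p)\rangle$ on $U$ that vanishes on $U_0$. These are exactly the force systems that some truss can carry.

A *truss* is a vector $x$ indexed by the bars, where $x_e$ is the axial force times the length. It carries the load $\Gamma x=\sum_ex_e\gamma_e$, and its volume is $\|x\|_1$. The design problem and its dual are
$$\|f\|_*=\min\{\|x\|_1:\ \Gamma x=f\}=\max\{f(u):\ u\in U,\ \|u\|\le1\}.\tag{1}$$

**Theorem 1.** *Let $d\in\{2,3\}$. For any $P$, $S$ and load $f$ as above, and any $\varepsilon\in(0,1)$, a deterministic algorithm finds a truss $x$, listed by its nonzero entries, and a field $u\in U$ such that*
$$\Gamma x=f,\qquad \|u\|\le1,\qquad \|x\|_1\le(1+\varepsilon)f(u).$$
*It uses $\tilde O(N\varepsilon^{-d-2})$ operations.*

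To state the preconditioning result, consider a matrix $G$ whose columns are fields on $P'\subseteq P$ vanishing on $S\cap P'$. Let $\mathcal C$ be the cube $\|c\|_\infty\le1$. We call $G$ an *$\alpha$-frame for $P'$*, $\alpha\ge1$, if it has at most $\alpha$ nonzero entries in each row and
$$\|Gc\|_{P'}\le\alpha\quad(c\in\mathcal C),\qquad u|_{P'}\in G\mathcal C+U_0\quad(u\in U,\ \|u\|\le1).\tag{2}$$
The second condition gives $\|f\|_*\le\|G^Tf\|_1$ for every load applied at $P'$. Throughout, $\|\cdot\|_*$ refers to the whole set $P$.

**Theorem 2.** *For $d\in\{2,3\}$, an $\tilde O(1)$-frame for $P$ can be constructed deterministically in $\tilde O(N)$ operations.*

Theorem 2 is proved in Sections 3 and 4. Here we deduce Theorem 1 from it. We begin with a version of the barycentric spanner algorithm of [9].

**Lemma 1.** *Let a bounded set $X$ span $\mathbb R^m$. Suppose that, for each linear functional $\varphi$, we can compute $y(\varphi)\in X$ with $|\varphi(y(\varphi))|\ge\beta^{-1}\sup_X|\varphi|$. Then $\operatorname{poly}(m,\log2\beta)$ such computations and further operations give a basis $y_1,\dots,y_m$, consisting of values of $y$, whose coordinate functionals satisfy $|\varphi_i(y(\varphi_i))|\le2$.*

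**Proof.** Successively choose $\psi_i\ne0$ vanishing at $y_1,\dots,y_{i-1}$, put $y_i=y(\psi_i)$, and rescale $\psi_i$ so that $\psi_i(y_i)=1$. The matrix $(\psi_i(y_j))$ is unit triangular, and $|\psi_i|\le\beta$ on $X$. Hence no $m$ points of $X$ have determinant greater than $m!\beta^m|\det(y_1,\dots,y_m)|$.

While a coordinate functional violates the required bound, replace $y_i$ by $y(\varphi_i)$. Each replacement at least doubles the absolute value of the determinant. ∎

For a finite set $X$, we work in its span and take $\beta=1$. Every element of $X$ then has coordinates at most 2 in absolute value. Applying this to the vectors $(p,1)$, $p\in A\subseteq P$, gives a *base* of $A$ in $O(|A|)$ operations. It consists of at most $d+1$ nodes $p_l\in A$ such that
$$p=\sum_la_l(p)p_l,\qquad\sum_la_l(p)=1,\qquad|a_l(p)|\le2\qquad(p\in A).$$

The function $E=E_u$ is the sum of $\langle u(p),p-q\rangle$, which is affine in $q$, and $\langle u(q),q-p\rangle$, which is affine in $p$. It is therefore reproduced exactly by blending interpolation [10]. For affine combinations $p=\sum a_lp_l$ and $q=\sum b_kq_k$ of nodes,
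$$E(p,q)=\sum_kb_kE(p,q_k)+\sum_la_lE(p_l,q)-\sum_{k,l}a_lb_kE(p_l,q_k).\tag{3}$$

Enclose $P$ in a dyadic cube of side $O(\Delta)$ and subdivide down to side $1/8$. We consider only cubes containing nodes. As in well-separated pair decompositions [11], call two cubes of equal side $r$ *paired* if they do not touch but their parents do. Each cube is paired with $O(1)$ others. Each bar joins exactly one pair of paired cubes, and its length then lies in $[r,7r]$.

**Lemma 2.** *Let $P'\subseteq P$ and $0<\eta\le1/2$. The bars of $P'$ can be partitioned into blocks $A\times B$, each with a marked bar $p_0q_0$, so that the functionals*
$$\tilde\gamma_{pq}=\gamma_{pq_0}+\gamma_{p_0q}-\gamma_{p_0q_0}\qquad(p\in A,\ q\in B)$$
*satisfy $|\tilde\gamma_{pq}(u)-\gamma_{pq}(u)|\le\eta\|u\|_{P'}$ for all $u$. Both $\sum(|A|+|B|)$ and the construction time are $\tilde O(|P'|\eta^{-d})$.*

**Proof.** In each cube, choose a base of the nodes of $P'$. Divide these nodes into $O(\eta^{-d})$ classes, in each of which the coordinates $a_l$ vary by at most $c\eta$. The blocks are the products of classes from paired cubes. This gives the size bound.

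Let $\|u\|_{P'}\le1$, and let the cubes have side $r$. By (3),
$$|E(p,q)-E(p,q_0)-E(p_0,q)+E(p_0,q_0)|\lesssim c\eta r^2,$$
because every resulting term contains $a_l(p)-a_l(p_0)$ or $b_k(q)-b_k(q_0)$. Also $|p-p_0|+|q-q_0|\lesssim c\eta r$, so the four squared lengths agree up to a factor $1+O(c\eta)$. Take $c$ sufficiently small. ∎

We now describe the method. Let $G$ be an $\alpha$-frame for $P'$, let $f$ be a load at $P'$, and fix a trial volume $t>0$ and an accuracy $\tau\in(0,1/2]$. Put
$$\eta=\frac\tau{4\alpha},\qquad h=\frac\tau{16\alpha^2},\qquad n=\left\lceil\frac{256\alpha^2\ln N}{\tau^2}\right\rceil.$$
Let $\pi^1$ be the uniform distribution on signed bars $(e,\sigma)$ of $P'$, where $\sigma=\pm1$. For $k=1,\dots,n$, set
$$g^k=\frac ft-\sum_{e,\sigma}\pi^k_{e\sigma}\sigma\tilde\gamma_e,\qquad u^k=G\operatorname{sign}(G^Tg^k),\qquad \pi^{k+1}_{e\sigma}\propto\pi^k_{e\sigma}\exp\bigl(h\sigma\tilde\gamma_e(u^k)\bigr).\tag{4}$$
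This is entropy mirror descent on the preconditioned violation of equilibrium. As in [1, Section 3], the dual solution is obtained by averaging the violated constraints.

**Lemma 3.** *Let $\alpha=\tilde O(1)$. Method (4), with bisection on $t$, finds in $\tilde O(|P'|\tau^{-d-2})$ operations a number $t\ge0$, a truss $x$, and a field $v\in(4/\tau)G\mathcal C$ such that*
$$\|v\|_{P'}\le1,\qquad f(v)\ge\|G^Tf\|_1/\alpha,\qquad\|x\|_1\le t\le(1+\tau)f(v),\qquad\|f-\Gamma x\|_*\le\tau t.$$
*In particular, $\|f\|_*\le3f(v)$.*

**Proof.** On each block, and for each sign, $\pi^k$ is a product measure. The functional $g^k$ depends only on its marginals. Thus an iteration costs $\tilde O(|P'|\eta^{-d})$.

Let $\bar u$ be the average of the $u^k$, and let $\rho$ be the average of $g^k(u^k)=\|G^Tg^k\|_1$. For $M$ experts with gains in $[-2\alpha,2\alpha]$, exponential weights has average regret at most $(\ln M)/(hn)+2h\alpha^2$ [12, Theorem 2.2]. Here $M\le N^2$, so this is at most $\tau/4$. Together with Lemma 2, this gives
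$$\|\bar u\|_{P'}\le f(\bar u)/t-\rho+\tau/2.$$

If $\rho>3\tau/4$, then $f(\bar u)/t\ge\|\bar u\|_{P'}+\tau/4$. The field $v=t\bar u/f(\bar u)$ lies in $(4/\tau)G\mathcal C$ and satisfies $\|v\|_{P'}\le1$ and $f(v)=t$.

If $\rho\le3\tau/4$, the average of the $g^k$ has $\|\cdot\|_*$-norm at most $3\tau/4$. In each signed block, match the averaged marginals greedily. This gives a distribution $\pi$ with the same marginals and at most $|A|+|B|$ atoms per signed block. The truss $x_e=t(\pi_{e,+}-\pi_{e,-})$ satisfies $\|x\|_1\le t$ and $\|f-\Gamma x\|_*\le(3\tau/4+\eta)t\le\tau t$.

The first outcome is available at $t=\|G^Tf\|_1/\alpha$, with $v=G\operatorname{sign}(G^Tf)/\alpha$. The second is available at $t=\|G^Tf\|_1/\tau$, with $x=0$. Bisect until the endpoints are within a factor $1+\tau$. If $G^Tf=0$, return zeros. ∎

**Proof of Theorem 1.** First we show that any load $g$ can be carried exactly with volume $O(\Delta^2)\|g\|_*$ in $O(N)$ operations.

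Let $V$ be a base of $P$, and allow only bars with an end in $V$. By (3), $\|u\|$ is at most $O(\Delta^2)$ times the largest strain on these bars. By duality, the optimal volume $\mu$ on them is $O(\Delta^2)\|g\|_*$. At each $p\notin V\cup S$, balance $g_p$ at least volume by the $d+1$ bars at $p$. This uses total volume at most $\mu$ and leaves a load on $V$ whose optimal volume on the allowed bars is at most $2\mu$.

Any allowed truss carrying the remaining load is a combination of $O(N)$ trusses with disjoint bar sets. These are the single bars from $V$ to $V\cup S$ and, for each $p\notin V\cup S$, the star that is in equilibrium at $p$. Normalize them to unit volume. Their loads lie in a space of bounded dimension. Expanding the remaining load in the basis given by Lemma 1 uses volume $O(\mu)$.

Now take the frame of Theorem 2, and apply Lemma 3 with $P'=P$ and $\tau=\varepsilon/5$. Put $u=v$. The residual load has norm at most $\tau t$.

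Following [6], apply Lemma 3 repeatedly to the residual, with accuracy $1/4$. A residual $g$ is replaced by one of norm at most $\frac5{16}\|g\|_*$, using volume at most $\frac54\|g\|_*$. These rounds use volume at most $2\tau t$ in total. After $O(L)$ rounds, the exact procedure carries the rest with volume at most $\tau t$. The total volume is at most $(1+3\tau)(1+\tau)f(u)\le(1+\varepsilon)f(u)$. ∎

## 3. CUTTING OFF A FIELD OF BOUNDED STRAIN

Let $D\subseteq P'$ have diameter $O(s)$, and let $w$ vanish on a base $\{p_l\}$ of $D$. For $p\in D$ and $q\in P'$,
$$\langle w(p),p-q\rangle=E_w(p,q)-\sum_la_l(p)E_w(p_l,q).$$
Consequently,
$$|\langle w(p),p-q\rangle|\lesssim(s^2+|p-q|^2)\|w\|_{P'}.\tag{5}$$

If the nodes are nearly flat, (5) still permits a very large normal displacement. Multiplying $w$ by a smooth cut-off function then creates large strains. The next lemma provides a correction, modelled on the Kirchhoff–Love displacement of a bent plate.

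**Lemma 4.** *Let $D\subseteq P$ have diameter $O(s)$, where $s\lesssim\Delta$, and let $S'\subseteq P$ contain a base of $D$. There is a linear map from fields $w$ to functions $Y:D\to\mathbb R$, computable in $\tilde O(|D|)$ operations, with the following properties.*

*(a) $Y(p)$ depends only on the values of $w$ within distance $s/100$ of $p$. If $w$ vanishes on $S'\cap D$, so does $Y$.*

*(b) Suppose that $w$ vanishes on $S'\cap D$ and $\|w\|_D\le1$. Suppose also that the projections of all $w(p)$, $p\in D$, onto one hyperplane have length $O(\kappa s)$, where $\kappa\ge1$. Then $|Y|\lesssim Ls^2$, and*
$$\|\theta w-Y\nabla\theta\|_D\lesssim\kappa L$$
*for every $C^2$ function $\theta:\mathbb R^d\to[0,1]$ with $|\nabla\theta|\lesssim s^{-1}$ and $|\nabla^2\theta|\lesssim s^{-2}$.*

**Proof.** Put $\xi(p,q)=\frac12\langle w(p)+w(q),p-q\rangle$, and extend this antisymmetric function bilinearly to measures on $D$.

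Let $\rho_j=2^{j-2}$. For each $j$, list a maximal $\rho_j$-separated subset of $S'\cap D$, followed by a maximal $\rho_j$-separated subset of $D$. For an entry $y$ of this list, put
$$\psi_y(p)=\min\{1,(2-|p-y|/\rho_j)_+\}.$$
Let $\mu_j(p)$ give $y$ the mass $\psi_y(p)\prod_{y'\text{ before }y}(1-\psi_{y'}(p))$. This is a probability measure on $O(1)$ nodes within $2\rho_j$ of $p$. It is concentrated on $S'$ when $p\in S'$, and $\mu_0(p)$ is the point mass at $p$. Moreover,
$$\|\mu_j(p)-\mu_j(q)\|_1\lesssim\min\{1,|p-q|/\rho_j\}.\tag{6}$$

Let $J$ be the largest index with $2\rho_J\le s/100$, or $J=0$ if there is none. Then $J\lesssim L$ and $s\lesssim\rho_J$. Define
$$Y(p)=\sum_{j<J}\xi(\mu_j(p),\mu_{j+1}(p)).$$
Assertion (a) follows.

Now assume the hypotheses of (b). By (5), $|\xi|\lesssim s^2$, so $|Y|\lesssim Ls^2$. We claim that every triangle $a,b,c\in D$ of diameter $\delta$ satisfies
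$$|\xi(a,b)+\xi(b,c)+\xi(c,a)|\lesssim\kappa s\delta.\tag{7}$$
Put $w_b=w(b)-w(a)$ and $w_c=w(c)-w(a)$. Twice the sum in (7) equals $\langle w_c,b-a\rangle-\langle w_b,c-a\rangle$. The strain bound shows that
$$\langle w_b,b-a\rangle,\qquad\langle w_c,c-a\rangle,\qquad\langle w_b,c-a\rangle+\langle w_c,b-a\rangle$$
are $O(\delta^2)$. The components in the hyperplane contribute $O(\kappa s\delta)$ to each inner product. Denote normal components by the superscript $\perp$, and put
$$X=w_b^\perp(c-a)^\perp,\qquad X'=w_c^\perp(b-a)^\perp.$$
Then $|X+X'|\lesssim\kappa s\delta$. Since normal components are scalars,
$$|XX'|=|w_b^\perp(b-a)^\perp|\,|w_c^\perp(c-a)^\perp|\lesssim(\kappa s\delta)^2.$$
The identity $(X-X')^2=(X+X')^2-4XX'$ proves (7).

Fix $p,q\in D$, and write $\mu_j=\mu_j(p)$ and $\nu_j=\mu_j(q)$. Then
$$Y(p)-Y(q)-\xi(p,q)+\xi(\mu_J,\nu_J)=\sum_{j<J}\bigl[\xi(\mu_j,\mu_{j+1})+\xi(\mu_{j+1},\nu_{j+1})+\xi(\nu_{j+1},\nu_j)+\xi(\nu_j,\mu_j)\bigr].$$
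A bracket is unchanged if $\xi(a,b)$ is replaced by $\xi(a,b)+\xi(b,p)+\xi(p,a)$. By (7), this replacement is $O(\kappa s(\rho_j+|p-q|))$ on the nodes involved. The bracket vanishes when $\nu_j=\mu_j$ and $\nu_{j+1}=\mu_{j+1}$. By (6), it is therefore $O(\kappa s|p-q|)$.

Similarly, $|\xi(\mu_J,\nu_J)|=|\xi(\mu_J,\nu_J-\mu_J)|\lesssim s|p-q|$. Hence
$$|Y(p)-Y(q)-\xi(p,q)|\lesssim\kappa Ls|p-q|.\tag{8}$$

Both $\langle\nabla\theta(p),p-q\rangle$ and $\langle\nabla\theta(q),p-q\rangle$ equal $\theta(p)-\theta(q)+O(|p-q|^2/s^2)$. Thus
$$E_{\theta w-Y\nabla\theta}(p,q)=\tfrac12(\theta(p)+\theta(q))E_w(p,q)+(\theta(p)-\theta(q))\bigl(\xi(p,q)-Y(p)+Y(q)\bigr)+O(L|p-q|^2).$$
Applying (8) completes the proof. ∎

For a dyadic cube $Q$ of side $r$, let $Q^i$ be the set of nodes within distance $ir/10$ of $Q$.

**Lemma 5.** *One can find a set $F_Q\subseteq Q^4$ of $O(L)$ nodes, containing a base of $Q^4$, such that for every $S'\supseteq F_Q$ there is a linear operator $T_Q$ on fields with the following properties.*

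*(a) $T_Qw=w$ on $Q^1$, and $T_Qw=0$ outside $Q^3$. The value $(T_Qw)(p)$ depends only on $w$ within distance $r/100$ of $p$.*

*(b) If $Q^4\subseteq P'\subseteq P$ and $w$ vanishes on $S'\cap Q^4$, then $T_Qw$ vanishes on $S'$ and*
$$\|T_Qw\|_{P'}\lesssim L^2\|w\|_{P'}.$$

*Constructing and applying $T_Q$ take $\tilde O(|Q^4|)$ operations.*

**Proof.** Normalize $\|w\|_{P'}\le1$. In all cases below, $T_Qw$ vanishes outside $Q^3$ and equals $\theta w$, with $0\le\theta\le1$, plus a correction of length $O(Lr)$. A bar from $Q^3$ to $P'\setminus Q^4$ has length at least $r/10$, so its strain is $O(L)$ by (5). Only bars within $Q^4$ remain to be examined.

*Case 1: $\operatorname{diam}Q^4\le r/10$.* Then $Q^4=Q^1$. Let $T_Q$ be multiplication by the indicator of this set.

In the other cases, fix two nodes of $Q^4$ more than $r/10$ apart. Call the line through them the axis.

*Case 2: $d=2$, or some node of $Q^4$ is farther than $10^{-5}r$ from the axis.* By (5), $|\langle w(p),q-q'\rangle|\lesssim r^2$ for $p,q,q'\in Q^4$. Hence $w$ has projections of length $O(r)$ onto the hyperplane determined by the two, respectively three, selected nodes.

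Choose $\theta$ equal to 1 within $r/10$ of $Q$ and to 0 beyond $r/5$, with derivatives bounded as in Lemma 4. Apply that lemma with $D=Q^4$, $s=r$ and $\kappa=1$, and put $T_Qw=\theta w-Y\nabla\theta$.

*Case 3: $d=3$, and $Q^4$ lies within $10^{-5}r$ of the axis.* Let $\ell$ be the coordinate along the axis, and let $\ell_+$ be its maximum on $Q^1$. We make one cut beyond $\ell_+$ and, symmetrically, one at the other end of $Q^1$. We describe the first.

Let $a$ be a node of $Q^4$ with $\ell(a)\in[\ell_++r/20,\ell_++r/10]$. If there is none, let $a$ be the point of the axis at the middle of this interval. Put
$$s_j=2^{-j}r/100,\qquad A_j=\{p\in Q^4:\ s_j/2<|p-a|\le s_j\},\qquad\omega_j=(1+j/J)/10,$$
where $1\le J\lesssim L$ is chosen so that $s_J<1$. Let $\omega(p)\in[0,\pi/2]$ be the angle between the line $ap$ and the axis. Every node of $Q^4$ with $|p-a|>s_0/2$ has $\omega(p)\le\omega_0$.

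Take the first $j$ for which $A_j$ is empty or contains a node with $\omega(p)>\omega_j$, and put $s=s_j$. Such an index $j\le J$ exists. If $a$ is not a node, then $A_0$ is empty and $j=0$. By the choice of $j$,
$$|\ell(p)-\ell(a)|\ge0.98|p-a|\qquad(p\in Q^4,\ |p-a|>s).\tag{9}$$
Include in $F_Q$ a base of each set $D_i=\{p\in Q^4:|p-a|\le2^is\}$, $i\ge1$. There are $O(L)$ distinct sets.

Use the cut-off function $\chi((\ell(p)-\ell(a))/s)$, where $\chi$ is a fixed $C^2$ function with values in $[0,1]$, equal to 1 up to $0.6$ and to 0 from $0.9$ onward. Call $p\in Q^4$ a *transition node* if the argument lies in $(0.6,0.9)$. By (9), all transition nodes belong to $A_j$.

If $A_j$ is empty, there are no transition nodes, and no correction is needed. Otherwise, $j\ge1$ and $a$ is a node. There are $b_1\in A_j$ and $b_2\in A_{j-1}$ with $\omega(b_1)>\omega_j$ and $\omega(b_2)\le\omega_{j-1}$. The lines $ab_1$ and $ab_2$ meet at an angle of at least $1/(10J)$. By (5), $|\langle w(p),b_i-a\rangle|\lesssim s^2$ on $D_1$. Thus Lemma 4 applies on $D_1$ with $\kappa\lesssim L$. In this situation, call the cut *soft*.

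Let $\theta$ be the product of the two cut-off functions. On $Q^4$, put $T_Qw=\theta w-Y\nabla\theta$, using at each transition node the function $Y$ of its cut. Put $T_Qw=0$ elsewhere. Nodes with $T_Qw\ne0$ lie within $0.12r$ of the segment joining the extreme nodes of $Q^1$, and hence in $Q^3$. This gives (a). Vanishing on $S'$ follows from Lemma 4(a).

It remains to bound the strains. Say that a bar *meets* a cut unless the arguments of $\chi$ at its ends are both at most $0.6$ or both at least $0.9$. On a bar meeting neither cut, $T_Qw$ equals $w$ at both ends or zero at both ends. A bar inside the set $D_1$ of a soft cut has strain $O(L^2)$ by Lemma 4, since the other cut-off function equals 1 near $D_1$.

Every remaining bar satisfies, for each cut that it meets,
$$\max\{s,|p-a|,|q-a|\}\lesssim|p-q|.$$
Indeed, if one end is a transition node, it is within $s$ of $a$, while the other end is outside $D_1$. Otherwise, the ends are on opposite sides of a slab of width $0.3s$, and the estimate follows from (9).

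Both ends of such a bar lie in a set $D_i$ of diameter $O(|p-q|)$. By (5),
$$|\langle w(p),p-q\rangle|+|\langle w(q),p-q\rangle|\lesssim|p-q|^2.$$
The corrections at its ends have length $O(L|p-q|)$. Its strain is therefore $O(L)$. ∎

## 4. CONSTRUCTION OF THE PRECONDITIONER

We first reduce Theorem 2 to a decomposition into spaces of small dimension.

**Lemma 6.** *Let $P'\subseteq P$ affinely span $\mathbb R^d$ and contain a base of $S$. Suppose we are given, by sparse bases, spaces $V_i$ of fields on $P'$ vanishing on $S\cap P'$. Assume that each space has dimension $\tilde O(1)$ and that each node lies in the supports of $\tilde O(1)$ spaces. Assume also that every $u\in U$ with $\|u\|\le1$ has a representation*
$$u|_{P'}=\sum_iv_i,\qquad v_i\in V_i,\qquad\|v_i\|_{P'}\le A,$$
*with a known $A=\tilde O(1)$. Then an $\tilde O(1)$-frame for $P'$ can be found in $\tilde O(|P'|)$ operations.*

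**Proof.** Apply Lemma 2 with $\eta=1/2$. Let $H$ be the set of $\tilde O(|P'|)$ bars that occur in the functionals $\tilde\gamma$. Then $\|v\|_{P'}\le6\max_{e\in H}|\gamma_e(v)|$.

For each $V_i$, apply Lemma 1 to the restrictions of $\gamma_e$, $e\in H$. Only bars meeting the support of $V_i$ matter, so the total cost is $\tilde O(|P'|)$. Let $\gamma_{e_b}$ be the selected functionals, and choose $z_b\in V_i$ with $\gamma_{e_a}(z_b)=\delta_{ab}$. Then $\|z_b\|_{P'}\le12$.

For $v\in V_i$, the field $v-\sum_b\gamma_{e_b}(v)z_b$ has zero strain and vanishes on a base of $S$. It is thus the restriction of an element of $U_0$. Take all the fields $Az_b$ as columns of $G$. The second condition in (2) follows. The first holds because each bar meets the supports of $\tilde O(1)$ columns. ∎

**Proof of Theorem 2.** Number the levels of cubes by $k=0,\dots,K$, where the side at level $k$ is $r=2^{k-3}$ and $K\lesssim L$. Let $F_k$ be the union of the sets $F_Q$ over levels $k$ and above, and put $S_k=S\cup F_k$. Then $S_k\supseteq S_{k+1}$. Also $S_0=P$, because at level 0 each $Q^4$ is a single node. At level $k$, use Lemma 5 with $S'=S_k$.

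*Step 1: local node sets.* For a cube $Q$ of level $k$, fix a node $z\in Q$. Let $P_Q$ consist of the nodes within $50r$ of $z$, a base of $S$, and bases of the $O(L)$ cubes paired with cubes containing $z$. The set $P_Q$ affinely spans $\mathbb R^d$, and $\sum_Q|P_Q|=\tilde O(N)$.

For every field $w$ supported in $Q^3$,
$$\|w\|\lesssim\|w\|_{P_Q}.\tag{10}$$
To see this, let $p\in Q^3$ and $q\notin P_Q$. The bar $zq$ joins paired cubes of side greater than $7r$. The base $\{q_l\}$ of the cube containing $q$ lies in $P_Q\setminus Q^3$, and $|p-q_l|\lesssim|p-q|$. Now $E_w(p,q)=\sum_la_l(q)E_w(p,q_l)$, which proves (10).

Let $F(Q)$ be the set of nodes of $F_k$ within $3r$ of $Q$. Only $O(1)$ cubes at each level contribute to it, so $|F(Q)|\lesssim L^2$.

*Step 2: a partition of unity by operators.* Colour the cubes of level $k$ with $2^d$ colours according to the parities of their coordinates. Let $T^{(c)}$ be the sum of the operators $T_Q$ of colour $c$. For $Q$ of colour $c$, define
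$$\Theta_Q=T_Q(I-T^{(c-1)})\cdots(I-T^{(1)}).$$
For any field $w$, the field $(I-T^{(c)})w$ vanishes on $Q^1$. Each of the at most seven later factors shrinks this neighbourhood of $Q$ by at most $r/100$. Hence $(I-T^{(2^d)})\cdots(I-T^{(1)})=0$, and telescoping gives
$$\sum_{Q\text{ of level }k}\Theta_Q=I.\tag{11}$$

The field $\Theta_Qw$ is supported in $Q^3$ and depends only on $w|_{Q^4}$. In its definition, we may omit all cubes that do not touch $Q$. For each remaining cube $R$, the set $R^4$ lies within $3r$ of $Q$. Applying Lemma 5(b) on $P_Q$, colour by colour, and then (10), we obtain
$$w=0\text{ on }F(Q)\cup(S\cap P_Q)\quad\Longrightarrow\quad\Theta_Qw=0\text{ on }S_k,\quad\|\Theta_Qw\|\lesssim L^{16}\|w\|_{P_Q}.\tag{12}$$

*Step 3: the decomposition.* In Step 4, we construct spaces $W_Q$ of fields on $P_Q$ that vanish on $S\cap P_Q$. They have dimension $O(L^2)$ and the following property: for every $u\in U$ with $\|u\|\le1$, there is $u_Q\in W_Q$ such that
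$$u_Q=u\text{ on }F(Q),\qquad\|u_Q\|_{P_Q}\lesssim L^2.\tag{13}$$

Given these spaces at level $k$, put $u^{(k)}=\sum_Q\Theta_Qu_Q$. By (11),
$$u-u^{(k)}=\sum_Q\Theta_Q(u-u_Q).$$
By (12) and bounded overlap, $u^{(k)}=u$ on $S_k$ and $\|u^{(k)}\|\lesssim L^{18}$. In particular, $u^{(0)}=u$. Using (11) again, we get
$$u=u^{(k)}+\sum_{j=1}^k\ \sum_{Q\text{ of level }j}\Theta_Q\bigl(u^{(j-1)}-u_Q\bigr).\tag{14}$$

Since $S_{j-1}\supseteq S_j$, implication (12) applies to each term of the double sum. Its norm is $O(L^{34})$, and it belongs to
$$V_Q=U\cap\Theta_Q\Bigl(W_Q+\sum_R\Theta_RW_R\Bigr).$$
Here $R$ runs over the $O(1)$ cubes of level $j-1$ for which $R^3$ meets $Q^4$. The space $V_Q$ is supported in $Q^3$ and has dimension $O(L^2)$. A basis for it is found by linear algebra in $\tilde O(|P_Q|)$ operations.

At level $K$, there is one cube $Q$. For it, $P_Q=P$ and $\Theta_Q=I$, so $u^{(K)}\in W_Q$. This space and all the spaces $V_R$ satisfy Lemma 6 with $P'=P$, which gives the required frame.

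*Step 4: computation of the spaces $W_Q$.* We proceed upward through the levels. Let $Q$ have level $k$. First we construct an $\tilde O(1)$-frame $G$ for $P_Q$.

If $k=0$, then $|P_Q|\lesssim L$. Apply Lemma 6 to the single space of all fields on $P_Q$ that vanish on $S\cap P_Q$.

If $k\ge1$, use (14) with $k-1$ in place of $k$. It involves only spaces already constructed. Restrict to $P_Q$ the spaces $V_R$ of levels below $k$ whose supports meet $P_Q$. To account for $u^{(k-1)}$, add one more space: restrict $\sum_R\Theta_RW_R$ to $P_Q$, summing over level $k-1$, and keep the fields that vanish on $S\cap P_Q$. Only $O(L)$ cubes contribute, so this space has dimension $O(L^3)$. Lemma 6 now supplies $G$. At each node we store the $\tilde O(1)$ nonzero values of the basis fields, so forming these restrictions costs $\tilde O(|P_Q|)$.

Next consider restrictions of fields to $F(Q)$, modulo restrictions of $U_0$. Let $X$ be the image of $8G\mathcal C$ in this quotient. Its span is computed from the columns of $G$ and has dimension $m\lesssim L^2$. Extend each functional $\varphi$ on this span to the quotient. It then defines a load at $F(Q)$.

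Lemma 3, with $\tau=1/2$, returns $v(\varphi)\in8G\mathcal C$ such that
$$\|v(\varphi)\|_{P_Q}\le1,\qquad\varphi(v(\varphi))\ge\frac{\sup_X|\varphi|}{8\alpha},\qquad\|\varphi\|_*\le3\varphi(v(\varphi)).$$
Use this procedure in Lemma 1. After $\tilde O(1)$ calls, we obtain fields $v_1,\dots,v_m$ with $\|v_i\|_{P_Q}\le1$ whose coordinate functionals satisfy $\|\varphi_i\|_*\le6$. Set
$$W_Q=\operatorname{span}\{v_1,\dots,v_m\}+U_0|_{P_Q}.$$

If $u\in U$ and $\|u\|\le1$, the image of $u$ lies in $X$ by (2). Therefore $u$ agrees on $F(Q)$ with $\sum_i\varphi_i(u)v_i$ plus an element of $U_0$. This field has norm at most $6m$ on $P_Q$, which proves (13).

The bound $6m$ does not depend on the quality of the frame used to obtain it. Consequently, losses do not accumulate from level to level, and all the estimates are uniform in $k$. The total work is $\sum_Q\tilde O(|P_Q|)=\tilde O(N)$. ∎

## 5. CONCLUDING REMARKS

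Remarks 1 and 2 relate the result to earlier work.

**Remark 1.** The combination of an $\ell_1$ preconditioner, multiplicative weights and repeated correction of the residual is due to Sherman [6]; see also [13]. Khesin, Nikolov and Paramonov [7] applied it to geometric transportation, and Fox and Lu [8] removed the dependence on $\Delta$ there. These are the closest earlier results known to us. Gluing local approximation spaces, as in Step 3, follows the partition of unity method [14]. The new ingredients are the compression of strains in Lemma 2, the cut-off operators of Section 3, and the computation of local spaces without accumulating losses.

**Remark 2.** Member-adding methods [15] solve large instances of (1) in practice, but we know of no comparable worst-case bound for them. The fast algorithms of [16, 17] solve the stiffness equations of a given truss under assumptions on its shape. Without such assumptions, these equations are as hard as general sparse linear systems [18]. Our proof uses the availability of all bars in (3) and (5). It does not apply to an arbitrary list of permitted bars.

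Remarks 3 and 4 concern the scope of the theorem.

**Remark 3.** Theorem 1 also solves the single-load minimum-compliance problem [4]. For unit elastic modulus and bar volumes $t_e$ summing to 1, the compliance is $\min_{\Gamma y=f}\sum_ey_e^2/t_e$. By the Cauchy–Schwarz inequality, it is at least $\|f\|_*^2$. For $f\ne0$, the design $t_e=|x_e|/\|x\|_1$ has compliance at most $(1+\varepsilon)^2\|f\|_*^2$.

**Remark 4.** The power of the logarithm in Theorem 1 is large. No claim is made about practical speed or about rounding errors. The restriction $d\le3$ enters in Lemma 5: nodes that do not spread in $d-1$ directions must lie near a line. We do not know whether the theorem holds for $d\ge4$.

**Example 1.** Let the nodes lie on a sphere of radius $R$ centred at the origin, as in a dome. For $u(p)=g(p)p$,
$$\gamma_{pq}(u)=\tfrac12\bigl(g(p)+g(q)\bigr).$$
Every function with $|g|\le1$ therefore gives $\|u\|\le1$. Neighbouring nodes may move a distance $R$ in almost opposite directions. This is why preconditioners built for Lipschitz functions do not suffice for problem (1).

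**Example 2.** Let $P$ be a $\sqrt N\times\sqrt N$ unit grid, and suppose that the optimal dual field moves a fixed fraction of the nodes by an amount of order $\sqrt N$. The bound (9) of [1] contains the number of constraints involving one variable, which is of order $N$, times the squared distance from zero to the solution, which is of order $N^2$. At fixed accuracy, that bound is at least cubic in $N$. Theorem 1 gives $N\log^{O(1)}N$ operations. The same estimate holds for every planar or spatial node set with $\Delta=N^{O(1)}$.
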